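\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ve}{\varepsilon}
\newcommand{\Sreg}{\widetilde{\Sigma}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{Projection-Cost Preservation via a Single Matrix Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A sketch preserves projection costs if its squared distance to each
$k$-dimensional subspace is close to that of the input matrix. Chowdhury, Yang,
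and Drineas showed that four matrix multiplication conditions imply this
property. We prove their theorem, with the same hypotheses and constant, from
one matrix identity and the Cauchy--Schwarz inequality. We also show that the
constant is optimal, and we shorten the analysis of the two sampling schemes
that motivated the theorem.
\end{abstract}

{\small
\emph{Keywords:} Projection-cost preservation, Matrix sketching, Affine
embeddings, Ridge leverage scores

\emph{Mathematics Subject Classification:} 15A45, 65F30, 68W20
}

\section{Introduction}

Projection-cost preservation allows a low-rank approximation problem to be
solved on a compressed copy of the data. Given $A\in\R^{n\times d}$, the
\emph{cost} of a rank-$k$ orthogonal projection $P$ is $\|A-AP\|_F^2$.
Principal component analysis minimizes this cost over all such projections, and
$k$-means clustering of the columns minimizes it over those induced by
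partitions. A sketch that approximates every cost therefore serves for both
problems.

If the columns of $X$ are an orthonormal basis for the kernel of $P$, then
$P=I-XX^\top$ and the cost equals $\|AX\|_F^2$. This leads to the following
form of the definition, taken from~\cite{CYD19}.

\begin{definition}
Let $1\le k<d$ and $W\in\R^{s\times n}$. We call $WA$ a rank-$k$
\emph{projection-cost preserving sketch} of $A$ with error $\ve$ if
\[
\bigl|\|WAX\|_F^2-\|AX\|_F^2\bigr|\le\ve\,\|AX\|_F^2
\]
whenever $X\in\R^{d\times(d-k)}$ has orthonormal columns.
\end{definition}

Our main contribution is a simpler proof of the structural theorem of
Chowdhury, Yang, and Drineas~\cite{CYD19}, restated as Theorem~\ref{thm:main}.
Its hypotheses describe how $W$ acts on the whole tail $T$ of the singular value
decomposition of $A$, whereas the residual $A-AP$ contains only $T-TP$. We add
the missing piece $TP$ back \emph{before} expanding anything. The result is an
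exact formula for the error with four terms, one for each hypothesis, and none
of them needs an argument of its own. The proof is complete in
Section~\ref{sec:main}. Section~\ref{sec:sampling} is an independent supplement
on row sampling.

\subsection{Related Work}

The guarantee was formalized by Feldman, Schmidt, and Sohler~\cite{FSS13} and by
Cohen et al.~\cite{CEMMP15}. The latter paper gave sufficient conditions for it
(Lemma~6), and Cohen, Musco, and Musco~\cite{CMM17} established it for ridge
leverage score sampling. The theorem of~\cite{CYD19} covers both settings. Its
proof estimates a head term, a tail term, and a cross term in turn. Each estimate
uses von Neumann's trace inequality, and two of them also use an invertible
completion of a diagonal weight matrix.

The simplest earlier proof that we know is that of Musco and
Musco~\cite[Theorem~2]{MM20}. It treats the unweighted case with the split at
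rank $k$, and it consists of three claims. The head is bounded row by row, the
tail through the eigenvalues of a compressed error matrix, and the cross term
through the pseudoinverse of $AA^\top$ and its square root. Our proof allows
arbitrary weights and any splitting rank. It needs no intermediate claims, no
von Neumann inequality, no eigenvalue estimates, and no matrix square roots.

Its ingredients are standard, and its four terms have counterparts in those
proofs. The passage from $I-P$ to the low-rank matrix $P$ appears
in~\cite[Lemma~5]{CEMMP15} and inside the tail estimates of~\cite{CYD19,MM20}.
The expansion of a sketched norm $\|W(LY+T)\|_F^2$ around a fixed residual $T$ is
how Clarkson and Woodruff~\cite{CW17} analyze \emph{affine embeddings}. The
simplification comes from joining these two ideas in eqn.~\eqref{eq:key}.

\section{Notation}\label{sec:notation}

Let $A$ have rank $r$ and thin SVD $U\Sigma V^\top$, with singular values
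$\sigma_1\ge\dots\ge\sigma_r>0$. Write $U_m$ for the first $m$ columns of $U$,
and put $A_m=U_mU_m^\top A$ and $A_{m,\perp}=A-A_m$. The $i$-th row of a matrix
$M$ is $M_{i*}$. With $\ip{M}{N}=\tr(M^\top N)$, the only inequalities needed for
Theorem~\ref{thm:main} are
\begin{equation}\label{eq:cs}
|\ip{M}{N}|\le\|M\|_F\|N\|_F
\qquad\text{and}\qquad
\|MN\|_F\le\|M\|_2\|N\|_F .
\end{equation}
Given $W\in\R^{s\times n}$, let $E=W^\top W-I_n$. The \emph{sketching error} of a
matrix $M$ with $n$ rows is the quadratic form
\[
\Phi(M)=\|WM\|_F^2-\|M\|_F^2=\ip{M}{EM}=\tr(EMM^\top).
\]

\section{The Structural Result}\label{sec:main}

Fix integers $1\le m\le q\le r$ and weights $d_1\ge\dots\ge d_q>0$, and let
\[
\Sreg=\diag(d_1,\dots,d_q,0,\dots,0)\in\R^{r\times r}.
\]

\begin{theorem}[Chowdhury, Yang, and Drineas~\cite{CYD19}]\label{thm:main}
Let $1\le k<d$ and let $X\in\R^{d\times(d-k)}$ have orthonormal columns. If
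$W\in\R^{s\times n}$ satisfies
\begin{align}
\bigl\|\Sreg U^\top W^\top WU\Sreg-\Sreg^2\bigr\|_2
  &\le\ve, \label{eq:c1}\\
\bigl\|\Sreg U^\top W^\top WA_{m,\perp}-\Sreg U^\top A_{m,\perp}\bigr\|_F
  &\le\ve\,\|AX\|_F, \label{eq:c2}\\
\bigl\|A_{m,\perp}^\top W^\top WA_{m,\perp}-A_{m,\perp}^\top A_{m,\perp}\bigr\|_F
  &\le\frac{\ve}{\sqrt k}\,\|AX\|_F^2, \label{eq:c3}\\
\bigl|\|WA_{m,\perp}\|_F^2-\|A_{m,\perp}\|_F^2\bigr|
  &\le\ve\,\|AX\|_F^2, \label{eq:c4}
\end{align}
then
\[
\bigl|\|WAX\|_F^2-\|AX\|_F^2\bigr|
\le\bigl(d_m^{-2}+2d_m^{-1}+2\bigr)\,\ve\,\|AX\|_F^2 .
\]
\end{theorem}

\begin{proof}
Put $L=U\Sreg$, $T=A_{m,\perp}$, $Q=XX^\top$, $P=I-Q$, and
$c=\|AX\|_F=\|AQ\|_F$. The left-hand sides of
eqns.~\eqref{eq:c1}--\eqref{eq:c4} are $\|L^\top EL\|_2$, $\|L^\top ET\|_F$,
$\|T^\top ET\|_F$, and $|\Phi(T)|$. The matrix
\[
Y=\diag(d_1^{-1},\dots,d_m^{-1},0,\dots,0)\,U^\top AQ
\]
satisfies $\|Y\|_F\le c/d_m$ and $LY=A_mQ$. Since $A=A_m+T$ and $Q+P=I$,
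\begin{equation}\label{eq:key}
AQ+TP=LY+T .
\end{equation}
Apply $\Phi$ to both sides. As $QP=0$, the left side times its transpose is
$AXX^\top A^\top+TPT^\top$, so its error is $\Phi(AX)+\ip{P}{T^\top ET}$.
Expanding the square on the right gives
\[
\Phi(AX)=\ip{Y}{L^\top EL\,Y}+2\ip{Y}{L^\top ET}-\ip{P}{T^\top ET}+\Phi(T).
\]
By eqn.~\eqref{eq:cs}, the four hypotheses, and $\|P\|_F=\sqrt k$,
\[
|\Phi(AX)|\le\ve\|Y\|_F^2+2\ve c\,\|Y\|_F+\ve c^2+\ve c^2
\le\bigl(d_m^{-2}+2d_m^{-1}+2\bigr)\,\ve c^2 .\qedhere
\]
\end{proof}

We make two comments. First, the SVD served only to produce $Y$. For \emph{any}
decomposition $A=LZ+T$ with $\|ZX\|_F\le\kappa\|AX\|_F$, the same proof with
$Y=ZQ$ turns the four conditions on $L$ and $T$ into the constant
$\kappa^2+2\kappa+2$. This covers nonzero weights in any order, an extension
mentioned in~\cite{CYD19}, with $\kappa=\max_{i\le m}|d_i|^{-1}$. It also covers
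splitting along an approximate singular subspace, as in~\cite{CEMMP15}: take any
$L$ with orthonormal columns, $Z=L^\top A$, and $\kappa=1$.

Second, the constant cannot be replaced by a smaller function of $d_m$. To see
this, fix $a>0$ and take $m=q=1$ and $d_1=1/a$. For $k\ge2$, set $N=4k^2$,
$t=(4k^3)^{-1/2}$, $\gamma=\sqrt{1-k^{-2}}$, and $n=d=k+1+N$. Define
\[
A=\diag(k,t,\dots,t),\qquad
E=\ve\,\diag\left(\begin{pmatrix}a^2&a/t\\ a/t&0\end{pmatrix},\,
-4k^2I_{k-1},\;2kI_N\right).
\]
For small enough $\ve>0$, this $E$ arises from $W=(I+E)^{1/2}$. (Appending zero
rows to $A$ and zero columns to $W$ makes $s/n$ as small as desired.) Let the
columns of $X$ be $(1/k,\gamma,0,\dots,0)^\top$ and the last $N$ standard basis
vectors, so that $c^2=1+1/k+t^2\gamma^2$. The left-hand sides of
eqns.~\eqref{eq:c1}--\eqref{eq:c4} equal $\ve$, $\ve$, $\ve/\sqrt k$, and
$(1+1/k)\ve$, so all four conditions hold. The error is
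$\Phi(AX)=(a^2+2a\gamma+2)\ve$, and both $c$ and $\gamma$ tend to one as
$k\to\infty$.

\section{Projection-Cost Preservation by Row Sampling}\label{sec:sampling}

In~\cite{CYD19}, the four conditions are verified separately for two sampling
distributions. For these distributions, adding back the $k$ missing directions
gives a shorter route, on which $A$ is not split into a head and a tail in the
error estimate. The resulting order of the sample size is
known~\cite[Theorem~14]{CEMMP15}, \cite[Theorem~6]{CMM17}. What we add is
Proposition~\ref{prop:ridge}, which plays the role of the head, tail, and cross
estimates in~\cite[Section~3.1]{CMM17} and~\cite[Theorem~9]{MM20}. It uses a
trace condition where those arguments use the norm of the tail.

\subsection{Review of Sampling and Concentration}

Given probabilities $p_1,\dots,p_n$, a \emph{sampling matrix}
$W\in\R^{s\times n}$ has independent rows, each equal to $e_i^\top/\sqrt{sp_i}$
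with probability $p_i$. Hoeffding's inequality~\cite{Hoe63} states that the
average of $s$ independent variables in $[0,b]$ differs from its mean by at least
$t$ with probability at most $2\exp(-2st^2/b^2)$. We also use the matrix
Bernstein inequality in the following symmetric form.

\begin{lemma}[{\cite[Theorem~7.3.1]{Tro15}}]\label{lem:bern}
Let $Z_1,\dots,Z_s$ be independent symmetric random matrices with $\EE Z_j=0$ and
$\|Z_j\|_2\le b$. Suppose that $\sum_j\EE Z_j^2\preceq\Gamma$ and
$v=\|\Gamma\|_2>0$. For $t\ge\sqrt v+b/3$,
\[
\Pr\Bigl(\Bigl\|\sum_jZ_j\Bigr\|_2\ge t\Bigr)
\le\frac{8\tr\Gamma}{v}\exp\Bigl(-\frac{t^2/2}{v+bt/3}\Bigr).
\]
\end{lemma}

\subsection{A Regularized Error Bound}

For $\lambda>0$, put $K=A^\top A+\lambda I_d$, $B=AK^{-1/2}$, and $G=B^\top EB$.

\begin{proposition}\label{prop:ridge}
For every $W$ and every $X\in\R^{d\times(d-k)}$ with orthonormal columns,
\[
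|\Phi(AX)-\lambda\tr G|\le\|G\|_2\,\bigl(\|AX\|_F^2+k\lambda\bigr).
\]
\end{proposition}

\begin{proof}
Multiplying $X$ on the right by an orthogonal matrix changes neither side, so
assume that $X^\top A^\top AX$ is diagonal. If $x_j$ are the columns of $X$, the
vectors $K^{1/2}x_j$ are then orthogonal, with squared lengths
$\|Ax_j\|_2^2+\lambda$. Normalize them and extend them to an orthonormal basis
$u_1,\dots,u_d$. With $g_j=u_j^\top Gu_j$,
\[
\Phi(AX)=\sum_{j\le d-k}\bigl(\|Ax_j\|_2^2+\lambda\bigr)g_j
=\lambda\tr G+\sum_{j\le d-k}\|Ax_j\|_2^2\,g_j-\lambda\sum_{j>d-k}g_j .
\]
The claim follows because $|g_j|\le\|G\|_2$.
\end{proof}

\subsection{Leverage Score and Ridge Leverage Score Sampling}

Assume $k<r$ and set $\lambda=\|A_{k,\perp}\|_F^2/k$. The \emph{ridge leverage
scores} $\tau_i=\|B_{i*}\|_2^2$ satisfy
\[
\tau_i=\sum_{j=1}^r\frac{\sigma_j^2\,U_{ij}^2}{\sigma_j^2+\lambda}
\le\rho_i:=\|(U_k)_{i*}\|_2^2+\frac{\|(A_{k,\perp})_{i*}\|_2^2}{\lambda},
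\qquad \sum_{i=1}^n\rho_i=2k .
\]
The two distributions studied in~\cite{CYD19} are $p_i=\rho_i/(2k)$ and
$p_i=\tau_i/\sum_j\tau_j$. Both obey $p_i\ge\tau_i/(2k)$.

\begin{corollary}
Let $\ve,\delta\in(0,1)$, and let $W$ be a sampling matrix with
$p_i\ge\tau_i/(2k)$ for all $i$ and $s\ge6k\ve^{-2}\ln(26k/\delta)$. With
probability at least $1-\delta$, the matrix $WA$ is a rank-$k$ projection-cost
preserving sketch of $A$ with error $3\ve$.
\end{corollary}

\begin{proof}
Since $A_k$ is a best rank-$k$ approximation, $k\lambda\le\|AX\|_F^2$ for every
$X$. By Proposition~\ref{prop:ridge}, it suffices to have $\|G\|_2\le\ve$ and
$|\tr G|\le\ve k$.

We bound $\|G\|_2$ as in~\cite[Theorem~5]{CMM17}. Let
$z_j=B_{i*}^\top/\sqrt{p_i}$, where $i$ is the $j$-th sampled index, and let
$S=\EE z_jz_j^\top=B^\top B$. Then $\|z_j\|_2^2\le2k$, $0\preceq S\preceq I$, and
$\tr S\le2k$. The matrix $G$ is the sum of the centered matrices
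$Z_j=(z_jz_j^\top-S)/s$. With $b=2k/s$, these satisfy $\|Z_j\|_2\le b$ and
$\sum_j\EE Z_j^2\preceq bS$. Obtain $\Gamma$ from $bS$ by raising its top
eigenvalue to $b$, so that $v=b$ and $\tr\Gamma/v\le2k+1\le3k$. Our choice of $s$
gives $b\le\ve^2/9$, so Lemma~\ref{lem:bern} applies with $t=\ve$:
\[
\Pr(\|G\|_2\ge\ve)\le24k\exp\bigl(-s\ve^2/(6k)\bigr)\le24\delta/26 .
\]
Finally, $\tr G$ is the average of the numbers $\|z_j\|_2^2\in[0,2k]$ minus its
mean. Hoeffding's inequality gives
$\Pr(|\tr G|\ge\ve k)\le2\exp(-s\ve^2/2)\le2\delta/26$. The two failure
probabilities add up to at most $\delta$.
\end{proof}

When $p_i=\tau_i/\sum_j\tau_j$, every $\|z_j\|_2^2$ equals $\tr S$. Then
$\tr G=0$ for every sample, and the single condition $\|G\|_2\le\ve$ gives error
$2\ve$.

\section{Conclusion}

The structural theorem of~\cite{CYD19} follows, with its optimal constant, by
computing the sketching error of the two sides of $AQ+TP=LY+T$. The argument
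depends on the squared Frobenius norm being a quadratic form that is additive
over complementary orthogonal projections. It therefore does not address the
question, raised in~\cite{CYD19}, of structural conditions for other Schatten
norms.

\end{document}
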